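\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumptions}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Net}{\mathcal N}
\newcommand{\Pol}{\mathcal P}
\newcommand{\kk}{\mathbf k}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Number of Filters in Harmonic Decompositions\\ of Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the eigenvalues of a kernel can decay when its reproducing kernel Hilbert space must contain the convolutional networks with $p$ first-layer filters. For a class of analytic activations that includes $\tanh$, the optimal decay is $\exp(-\Theta(m^{1/\kappa}))$. The integer $\kappa$ is explicit in $p$, the number and size of the patches, and the degree of the upper layers. The minimax rate for learning ensembles of these networks from $\ell$ examples is $\log(\ell)^\kappa/\ell$. For ReLU networks, the minimax rate of linear estimators is $\ell^{-3/(3+\kappa)}$.
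\end{abstract}

\section{Introduction}

A convolutional network (CNN) can be studied by placing it in a reproducing kernel Hilbert space (RKHS) and diagonalizing the kernel. Scetbon and Harchaoui~\cite{SH} did this for images made of $n$ normalized patches of size $d$. When the layers above the first are polynomial of total degree $D$, they obtained an ANOVA-like decomposition of order $d^*=\min(D,n)$ and the learning rate $\log(\ell)^{(d-1)d^*}/\ell$.

Their space is the same for every number of filters, and their lower bound concerns this space rather than the networks in it. Yet a CNN applies the same few filters to all patches, which should constrain the harmonics it can produce. This suggests a question. \emph{What does the number $p$ of first-layer filters remove from the harmonic decomposition, and how small can an RKHS containing the networks with $p$ filters be?}

We show that the answer is governed by the integer
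\begin{equation}\label{eq:kappa}
\kappa_D:=\begin{cases}
\min\{(d-1)d^*,\ \ (d-2)p+D,\ \ dp\}&\text{if } D<\infty,\\[2pt]
nd-\max\{n,\ (n-p)_+(d-p)_+\}&\text{if } D=\infty,
\end{cases}
\end{equation}
where $D=\infty$ stands for non-polynomial upper layers. For instance, with one filter and at least two patches, the exponent is $d$ for every finite $D\ge2$, although the order of the interactions grows with $D$ up to $n$.

\medbreak
Our contributions are as follows. We identify the harmonics that are orthogonal to all networks with $p$ filters: they are those that vanish on the matrices of rank at most $p$. We construct an RKHS that contains the networks and has eigenvalues of order $\exp(-\Theta(m^{1/\kappa_D}))$, and we prove that no continuous kernel does better. We deduce minimax rates that are sharp up to constants for all $n,d,p,D$. Finally, we show that $\kappa_\infty$ is also the dimension that linear estimators pay for on ReLU networks. The proofs are in the appendix.

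\section{Basic Notions}

\textbf{Image Space.} As in~\cite{SH}, the image space is $\I=(S^{d-1})^n$, with $d\ge2$. We write an image as a matrix $X\in\R^{n\times d}$ with unit rows $X_1,\dots,X_n$. Matrices carry the Frobenius inner product. The norm $\|\cdot\|$ is that of $L_2(\I)$ for the uniform probability measure, and $\Pol_M$ is the space of polynomials of degree at most $M$, restricted to $\I$.

\medbreak\noindent
\textbf{Harmonics.} For $\kk\in\mathbb N^n$, let $\mathcal H_\kk$ be the space of polynomials on $\R^{n\times d}$ that are harmonic and homogeneous of degree $k_i$ in the $i$-th row, for each $i$. We identify them with their restrictions to $\I$, so that $L_2(\I)=\bigoplus_\kk\mathcal H_\kk$. For a continuous kernel $K$ on $\I$, we denote by $\mu_1(K)\ge\mu_2(K)\ge\cdots$ the eigenvalues of its integral operator on $L_2(\I)$.

The constants $c,C>0$ may change from line to line. They depend on the model, including $n,d,p$, but not on the degrees $M$, the indices $m$ or the sample size $\ell$.

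\section{Convolutional Networks with a Given Number of Filters}

We use the networks of~\cite[Section 3]{SH}, with $N\ge2$ hidden layers and nonconstant activations $\sigma_1,\dots,\sigma_N$ applied entrywise. They have the form
\[
\Net(X)=\Lambda_N\,\sigma_N\big(\Lambda_{N-1}\cdots\sigma_2(\Lambda_1\,\sigma_1(XW))\cdots\big).
\]
The columns $w_1,\dots,w_p$ of $W\in\R^{d\times p}$ are the first-layer filters. Each linear map $\Lambda_k$ consists of pooling, patch extraction and convolution, and $\Lambda_N$ ends with the prediction layer.

Let $\F_p$ be the set of these functions, for all choices of the upper layers. For fixed $R\ge1$, let $\F_p(R)$ be the subset with at most $R$ filters in each upper layer, and with all weights and pooling factors in $[-R,R]$.

Set $G=\sigma_N\circ\dots\circ\sigma_2$. Let $D=\deg G$ if $\sigma_2,\dots,\sigma_N$ are polynomials, and $D=\infty$ otherwise. Taking no pooling, one filter in each upper layer, and a second-layer patch that covers the whole feature map gives the networks
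\begin{equation}\label{eq:sub}
\Net_\theta(X)=G\big(\ip{A,\sigma_1(XW)}\big),\qquad\theta=(A,W)\in\R^{n\times p}\times\R^{d\times p}.
\end{equation}
They belong to $\F_p(R)$ when $\|\theta\|_\infty\le1$. Our lower bounds use only this architecture.

\begin{defn}
Let $E^p_\kk$ be the orthogonal complement in $\mathcal H_\kk$ of
\[
\{Y\in\mathcal H_\kk:\ Y(B)=0\text{ for every }B\in\R^{n\times d}\text{ of rank at most }p\}.
\]
\end{defn}

\begin{prop}\label{prop:span}
For any continuous activations, $\F_p\subset\bigoplus_\kk E^p_\kk$. This sum is the closed linear span of $\F_p$ if the activations are analytic, $\sigma_1'(0)\ne0$, and no Taylor coefficient of $G$ at $0$ vanishes. It equals $L_2(\I)$ if and only if $p\ge\min(n,d)$.
\end{prop}

The kernel $K_N$ of~\cite{SH} acts as a scalar on each $\mathcal H_\kk$. Replacing $\mathcal H_\kk$ by $E^p_\kk$ in its Mercer expansion therefore lowers the multiplicities without removing any network with $p$ filters from its RKHS.

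\paragraph{Example.} A $(p+1)\times(p+1)$ minor of $X$ is harmonic in each row and vanishes on matrices of rank at most $p$. It is thus orthogonal to every network with $p$ first-layer filters, whatever its depth and its later widths.

\section{Spectral Analysis of Hilbertian Envelopes}

We first count the harmonics that remain.

\begin{thm}\label{thm:count}
As $M\to\infty$, we have $\sum_{|\kk|\le M}\dim E^p_\kk\asymp M^{\kappa_\infty}$.
\end{thm}

For $p\le\min(n,d)$ we have $\kappa_\infty=\min\{n(d-1),\,p(n+d-p)\}$. This is the smaller of the dimension of $\I$ and the dimension of the variety of matrices of rank $p$.

Borrowing a phrase from~\cite{SH}, we call an RKHS a \emph{Hilbertian envelope} if its kernel is continuous on $\I$ and it contains $\F_p(R)$. We require no invariance of the kernel and no uniform bound on the norms of the networks. To bound envelopes from below, we need activations with enough large Taylor coefficients.

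\begin{defn}
A function $\phi(t)=\sum_m\phi_mt^m$, analytic at $0$, is \emph{rich} if for some $c>0$ the set $\mathcal S(\phi)=\{m:|\phi_m|\ge c^m\}$ has positive lower density.
\end{defn}

\begin{assump}\label{as}
{\rm(a)} The activations are real-analytic on $\R$.

{\rm(b)} If $D<\infty$, the powers $\sigma_1,\sigma_1^2,\dots,\sigma_1^D$ are rich. If $D=\infty$, then $G$ is rich and $\sigma_1(0)=0\ne\sigma_1'(0)$.
\end{assump}

Richness plays the role of the geometric lower bound on Taylor coefficients in~\cite{SH}. By Lemma~\ref{lem:rich}, the assumptions hold for a $\tanh$ or logistic first layer followed by any polynomial layers. They also hold for $\tanh$ networks of any depth $N\ge2$.

\begin{prop}\label{prop:approx}
Under {\rm(a)}, there are $\varrho\in(0,1)$ and subspaces $L_M\subset\Pol_M$, $M\ge1$, with $\dim L_M\le CM^{\kappa_D}$, such that each $f\in\F_p(R)$ is within $C\varrho^M$ of $L_M$ in the uniform norm.
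\end{prop}

\begin{prop}\label{prop:ball}
Assume {\rm(a)} and {\rm(b)}, and let $\Theta$ be a nonempty bounded open set of parameters in~\eqref{eq:sub}. For all large $M$, there is a subspace $\mathcal V_M\subset C(\I)$ with $\dim\mathcal V_M\asymp M^{\kappa_D}$ and
\[
\{g\in\mathcal V_M:\|g\|\le C^{-M}\}\subset\operatorname{conv}\{\pm\Net_\theta:\theta\in\Theta\}.
\]
\end{prop}

Together, the two propositions give our main result.

\begin{thm}\label{thm:env}
Under {\rm(a)}, there is a Hilbertian envelope $H^\star$, in which $\F_p(R)$ is bounded, whose kernel satisfies
\[
\mu_m(K^\star)\le C\exp(-c\,m^{1/\kappa_D})\qquad\text{for all }m\ge1.
\]
Under {\rm(a)} and {\rm(b)}, the kernel $K$ of every Hilbertian envelope satisfies, for some $c_K,C_K>0$,
\[
\mu_m(K)\ge c_K\exp(-C_K\,m^{1/\kappa_D})\qquad\text{for all }m\ge1.
\]
\end{thm}

\paragraph{Example.} For $n=100$ patches of size $d=9$ and $p=4$ filters, the exponents are as follows.
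\[
\begin{array}{c|cccccc}
D&2&4&8&16&128&\infty\\\hline
(d-1)d^*&16&32&64&128&800&800\\
\kappa_D&16&32&36&36&36&420
\end{array}
\]

\section{Regularized Least-Squares for CNNs with Few Filters}

\textbf{Setting.} We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,\ell$. The inputs are independent, with a fixed law $\rho_\I$ whose density lies between positive constants $h$ and $\omega$. The noises are independent standard Gaussians, independent of the inputs.

An estimator is \emph{linear} if $\hat f=\sum_iy_i\varphi_i$, where the $\varphi_i\in L_2(\I)$ do not depend on the labels. An example is the regularized least-squares (RLS) estimator, which minimizes $\ell^{-1}\sum_i(g(x_i)-y_i)^2+\lambda\|g\|_H^2$ over an RKHS $H$. The convex hull of $\F_p(R)$ is the class of ensembles of networks with $p$ filters.

\begin{thm}\label{thm:rate}
Under Assumptions~\ref{as}, as $\ell\to\infty$,
\[
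\inf_{\hat f}\ \sup_{f\in\operatorname{conv}\F_p(R)}\E\|\hat f-f\|^2
\ \asymp\
\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\F_p(R)}\E\|\hat f-f\|^2
\ \asymp\ \frac{\log(\ell)^{\kappa_D}}{\ell}.
\]
The first infimum is over all estimators. RLS in $H^\star$ with $\lambda=1/\ell$ attains both rates.
\end{thm}

For ReLU networks the number of filters enters the power of $\ell$. Define $\F^{\mathrm{ReLU}}_p(R)$ like $\F_p(R)$, with $\sigma_k(t)=t_+$ for all $k$ and with a bias in $[-R,R]$ added to each filter.

\begin{thm}\label{thm:relu}
Let $d\ge3$. For every depth $N\ge2$, as $\ell\to\infty$,
\[
\inf_{\hat f\ \mathrm{linear}}\ \sup_{f\in\F^{\mathrm{ReLU}}_p(R)}\E\|\hat f-f\|^2\ \asymp\ \ell^{-3/(3+\kappa_\infty)}.
\]
\end{thm}

\paragraph{Depth.} The exponent $(d-1)d^*$ grows until $D=n$. The optimal exponent is already constant for finite $D\ge\min(n,2p)$, up to the effect of the term $(d-2)p+D$, which is inactive once $D\ge2p$. Its final value is $\min\{n(d-1),dp\}$. This can be far below $\kappa_\infty$, so polynomial layers of growing degree do not recover the non-polynomial exponent.

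\paragraph{Two thresholds.} The exponent $\kappa_\infty$ reaches $\dim\I$ exactly when $(n-p)_+(d-p)_+\le n$. Density of the span can require more filters. For $n=d=100$, the exponent saturates at $p=90$, while density requires $p=100$.

\begin{rmq}
The gain comes from weight sharing. Let $D<\infty$, and suppose that each patch has its own filter. Then a single channel produces $\prod_{i\le d^*}\sigma_1(\ip{w_i,X_i})^{\alpha_i}$, and the proof of Proposition~\ref{prop:ball}, with $p'=d^*$ and $a=0$, gives the full exponent $(d-1)d^*$.
\end{rmq}

\section{Related works}

The model and the exponent $(d-1)d^*$ are from~\cite{SH}, which builds on the kernel constructions of~\cite{ZLW,BM}. The observation that sharing $p$ filters is a rank constraint underlies the convex relaxation of~\cite{ZLW}. Later spectral analyses treat pooling, depth and ReLU activations~\cite{Bi,MM,Ge,CFW}. They concern infinite-width kernels, in which the number of filters does not appear. In that limit, and without pooling, weight sharing itself leaves no trace on the Gaussian process kernel~\cite{No}. To our knowledge, the exponents~\eqref{eq:kappa} and their optimality over all envelopes are new.

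Describing the span of ridge functions by the polynomials that vanish on their directions goes back to Vostrecov and Kreines~\cite{VK} and to Lin and Pinkus~\cite{LP}. Pacini et al.~\cite{Pa} use this kind of description for shallow invariant networks. Proposition~\ref{prop:span} adapts the idea to products of spheres. Cohen and Shashua~\cite{CS} found a different obstruction to universality under weight sharing, which comes from permutation symmetry. These results decide density and do not give rates.

For holomorphic functions of $\kappa$ variables, widths of order $\exp(-\Theta(m^{1/\kappa}))$ are classical; see~\cite{BN}. The difficulty here is to identify $\kappa$, which in general is neither the input dimension nor the number of weights. For shallow, fully connected ReLU networks on a ball of $\R^s$, Siegel and Xu~\cite{SX} determined the order of the Kolmogorov widths, and Parhi and Nowak~\cite{PN} proved the lower bound $\ell^{-3/(3+s)}$ for linear estimators. Theorem~\ref{thm:relu} finds the dimension that replaces $s$ for deep CNNs, with a matching upper bound. The passage from a class to its convex hull for linear estimators is standard; see~\cite{HS}.

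\section{Conclusion}

The number of first-layer filters determines the multiplicities in the harmonic decomposition of a CNN, the best eigenvalue decay of a Hilbertian envelope, and the resulting learning rates. We let the upper architecture vary, as the space of~\cite{SH} does. A prescribed narrow upper layer may lower the exponent further, and we leave this open. Entire activations such as $\exp$ are not rich, so the lower bounds of Theorems~\ref{thm:env} and~\ref{thm:rate} do not cover networks built only from them.

\clearpage
\appendix

Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C} prove the results of Sections 3, 4 and 5. Appendix~\ref{app:D} states the published theorems we use, and Appendix~\ref{app:E} proves four lemmas. We write $\sigma_1(t)=\sum b_mt^m$ and $G(t)=\sum g_mt^m$ near $0$.

\section{Convolutional Networks with a Given Number of Filters}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:span}}

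Let $\Pol^p_M$ be the span of the functions $Q(XW)$ on $\I$, where $W\in\R^{d\times p}$ and $\deg Q\le M$. We claim that
\begin{equation}\label{eq:P}
\Pol^p_M=\operatorname{span}\{\ip{A,XW}^m:\ m\le M,\ A\in\R^{n\times p},\ W\in\R^{d\times p}\}=\bigoplus_{|\kk|\le M}E^p_\kk .
\end{equation}
The first equality holds because powers of linear forms span the polynomials.

For the second, let $Z_k(b,x)=\sum_lY_k^l(b)Y_k^l(x)$, where $(Y^l_k)_l$ is an orthonormal basis of the homogeneous harmonic polynomials of degree $k$ on $\R^d$. By the addition theorem, for $b\ne0$ and $x\in S^{d-1}$, this is a polynomial of exact degree $k$ in $\ip{b,x}$. For $B\in\R^{n\times d}$ put $Z_{\kk,B}(X)=\prod_iZ_{k_i}(B_i,X_i)$. Then $\ip{Y,Z_{\kk,B}}_{L_2}=Y(B)$ for $Y\in\mathcal H_\kk$, and hence
\[
E^p_\kk=\operatorname{span}\{Z_{\kk,B}:\operatorname{rank}B\le p\}.
\]
If the rows of $B$ lie in the column space of $W$, then $Z_{\kk,B}$ is a polynomial of degree at most $|\kk|$ in $XW$. Conversely, $Q(XW)$ is a combination of products $\prod_i\ip{B_i,X_i}^{m_i}$ with such $B$ and with $\sum m_i\le M$. Each product is a combination of the $Z_{\kk,B}$ with $k_i\le m_i$. This proves~\eqref{eq:P}.

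Every network is a continuous function of $XW$, so the Weierstrass theorem gives the inclusion $\F_p\subset\bigoplus_\kk E^p_\kk$.

For the second assertion, put $\Gamma=\ip{A,\sigma_1(XW)}$. Differentiating $G(t\Gamma)\in\F_p$ at $t=0$ shows that all powers of $\Gamma$ lie in the closed span of $\F_p$. So does $(\Gamma-b_0\sum A_{ij})^m$. Replace $W$ by $tW$, divide by $t^m$ and let $t\to0$. The limit is $b_1^m\ip{A,XW}^m$, and~\eqref{eq:P} applies.

If $p\ge\min(n,d)$, every matrix has rank at most $p$, so $E^p_\kk=\mathcal H_\kk$. Otherwise a minor of order $p+1$ is a nonzero harmonic orthogonal to all the $E^p_\kk$. \qed

\section{Spectral Analysis of Hilbertian Envelopes}\label{app:B}

Replacing $p$ by $\min(p,n,d-1)$ does not change $\kappa_\infty$, and filters can be left unused. In lower bounds involving $\kappa_\infty$ we therefore assume $p\le\min(n,d-1)$.

\subsection{Proof of Theorem~\ref{thm:count}}

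By~\eqref{eq:P}, the sum equals $\dim\Pol^p_M$, which is at most $\dim\Pol_M\le CM^{n(d-1)}$. This is the required upper bound when $p\ge\min(n,d)$.

Suppose that $p<\min(n,d)$. The matrices $AW^\top$ with $W=\binom{I_p}{V}$ are dense among those of rank at most $p$. Hence $\Pol^p_M$ is spanned by the coefficients of $\ip{A,X\binom{I_p}{V}}^m$, $m\le M$, viewed as polynomials in $(A,V)$. A monomial in $(A,V)$ determines $m$ through its degree in $A$, and each variable has degree at most $M$. Thus $\dim\Pol^p_M\le(M+1)^{np+p(d-p)}$, and the exponent equals $nd-(n-p)(d-p)$.

For the lower bound, Lemma~\ref{lem:indep} gives $\sum_{m\le M}\binom{m+\kappa_\infty-1}{\kappa_\infty-1}=\binom{M+\kappa_\infty}{\kappa_\infty}$ linearly independent elements of $\Pol^p_M$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

\textbf{Case $D=\infty$.} Each $f\in\F_p(R)$ equals $F(XW)$, with $XW$ in a fixed cube. There are finitely many architectures, and the weights range over compact sets. The functions $F$ therefore extend holomorphically, with a common bound, to a common neighborhood of the cube. Apply Theorem~\ref{thm:BW} and take $L_M=\Pol^p_M$. Theorem~\ref{thm:count} bounds its dimension.

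\medbreak\noindent
\textbf{Case $D<\infty$.} Each $f\in\F_p(R)$ is a combination, with bounded coefficients, of the finitely many products
\[
\Psi_\alpha(X,W)=\prod_{i,j}\sigma_1(\ip{w_j,X_i})^{\alpha_{ij}},\qquad|\alpha|\le D.
\]
It suffices to treat one of them. Join patch $i$ to filter $j$ when $\alpha_{ij}>0$. Let $S$ be a set of patches and $T$ a set of filters that together meet every edge. Then $\Psi_\alpha=\Psi'(X_S,W)\,\Psi''(X,W_T)$, where $\Psi'$ collects the factors with $i\in S$.

By Theorem~\ref{thm:BW}, each factor is within $C\varrho^M$ of a polynomial of degree at most $M/2$ in all its variables. For every $W$, the first polynomial lies in the space of polynomials on $(S^{d-1})^{S}$ of that degree, which has dimension at most $CM^{(d-1)|S|}$. The second lies in the span of its at most $CM^{d|T|}$ coefficients with respect to $W_T$. Their product therefore lies in a subspace of $\Pol_M$ that does not depend on $W$ and has dimension at most $CM^{(d-1)|S|+d|T|}$.

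Three choices of $(S,T)$ give the three terms of~\eqref{eq:kappa}.
\begin{itemize}
\item All patches that occur, and no filter. The exponent is at most $(d-1)d^*$.
\item All filters, and no patch. The exponent is $dp$.
\item The $p_2$ filters with at least two neighbors, and the neighbors of the $p_1$ filters with exactly one. The exponent is at most $(d-2)(p_1+p_2)+(p_1+2p_2)\le(d-2)p+D$. \qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:ball}}

Write $\kappa=\kappa_D$, and let $\Net_\theta=\sum_\beta u_\beta\theta^\beta$ be the Taylor expansion at $\theta=0$, with $u_\beta\in C(\I)$.

Call a polynomial in $X$ \emph{reduced} if it has degree at most one in each $X_{id}$. Any polynomial can be reduced, without changing its values on $\I$, by the substitutions $X_{id}^2\mapsto1-\sum_{l<d}X_{il}^2$. In degree at most $M$, this preserves integrality and multiplies the $\ell_1$ norm of the coefficients by at most $d^M$.

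Steps 1 and 2 construct $J\asymp M^\kappa$ polynomials $\psi_1,\dots,\psi_J\in\Pol_M$ with the following properties.
\begin{itemize}
\item[(P1)] Each $\psi_j$ is a combination of the $u_\beta$, $|\beta|\le2M$, with coefficients of $\ell_1$ norm at most $C^M$.
\item[(P2)] The matrix whose rows are the reduced coefficients of the $\psi_j$ has entries bounded by $C^M$. It has a $J\times J$ minor of modulus at least $C^{-MJ}$.
\end{itemize}

\noindent\textbf{Step 1: construction for $D=\infty$.} Since $b_0=0$, the part of $\Net_\theta$ of degree $m$ in $A$ and degree $m$ in $W$ is $g_mb_1^m\ip{A,XW}^m$. Take the polynomials $\psi_{m,\alpha}$ of Lemma~\ref{lem:indep} with $m\le M$ and $m\in\mathcal S(G)$. By richness there are $\asymp M^\kappa$ of them.

They are coefficients of $\ip{A,XW}^m$ expanded about a fixed parameter, and $|g_mb_1^m|\ge C^{-M}$. This gives (P1). They are linearly independent on $\I$ and have integer coefficients bounded by $C^M$. Some maximal minor is thus a nonzero integer, which gives (P2).

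\medbreak\noindent
\textbf{Step 2: construction for $D<\infty$.} Put
\[
p'=\min(p,d^*),\qquad a=\min\{p',\ D-p',\ (d-1)(n-p')\}.
\]
Then $\kappa=(d-1)p'+a$. Indeed, both sides equal $(d-1)d^*$ if $p\ge d^*$, and both equal $\min\{dp,(d-2)p+D,(d-1)n\}$ otherwise.

Call the patches $p'+1,\dots,n$ \emph{hubs}. Assign a hub $\iota(j)$ to each $j\le a$, using each hub at most $d-1$ times. Let $\tau_1=\sigma_1^{D-p'-a+1}$ and $\tau_j=\sigma_1$ for $j>1$, with Taylor coefficients $\tau_{j,m}$. The product
\[
\Psi(X,W)=\prod_{j\le p'}\tau_j(\ip{w_j,X_j})\prod_{j\le a}\sigma_1(\ip{w_j,X_{\iota(j)}})
\]
is some $\Psi_\alpha$ with $|\alpha|=D$. Up to a nonzero constant, it is the coefficient of $A^\alpha$ in $\Net_\theta$.

For $j\le p'$, choose $s_j\in\mathbb N$, with $s_j=0$ when $j>a$, and a multi-index $\nu_j$ supported on the first $d-1$ coordinates. Set $Q_j(w)=\ip{w,w}^{s_j}w^{\nu_j}$, of degree $m_j=2s_j+|\nu_j|$, and define
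\[
\psi_{s,\nu}=\Big(\prod_{j\le p'}\frac{Q_j(\partial_{w_j})}{m_j!}\Big)\Psi\,\Big|_{W=0}.
\]
We keep the indices that satisfy
\[
\textstyle\sum_jm_j\le M,\qquad s_j+|\nu_j|\in\mathcal S(\tau_j)\ \ (j\le p'),\qquad s_j\in\mathcal S(\sigma_1)\ \ (j\le a).
\]
To count them, let $L$ be a small multiple of $M$. By richness there are at least $cL$ choices of $s_j\le L$ for $j\le a$, and at least $L$ choices of $s_j+|\nu_j|$ in $[2L,CL]$. Each choice leaves at least $cL^{d-2}$ choices of $\nu_j$. Hence $J\asymp M^{(d-1)p'+a}=M^\kappa$. Property (P1) holds because the coefficients of $Q_j$ sum to $d^{s_j}$.

We turn to (P2). The polynomial $\psi_{s,\nu}$ is a product over $j$, and we compute its factors from the identity $Q_j(\partial_w)\ip{w,x+tz}^{m_j}=m_j!\,Q_j(x+tz)$. For $j>a$ the factor is $\tau_{j,m_j}X_j^{\nu_j}$. For $j\le a$, with $x=X_j$ and $z=X_{\iota(j)}$, it is
\[
\sum_{e=0}^{m_j}\tau_{j,m_j-e}\,b_e\binom{m_j}{e}^{-1}[t^e]\,Q_j(x+tz).
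\]
In particular, all coefficients of $\psi_{s,\nu}$ are bounded by $C^M$.

Let $\mathfrak n$ be the ideal generated by the polynomials $\ip{X_i,X_i}$. Modulo $\mathfrak n$ we have $Q_j(x+tz)\equiv(2t\ip{x,z})^{s_j}(x+tz)^{\nu_j}$, so the terms with $e<s_j$ vanish. Therefore
\begin{equation}\label{eq:lead}
\psi_{s,\nu}\equiv c_{s,\nu}\prod_{j\le a}\ip{X_j,X_{\iota(j)}}^{s_j}\prod_{j\le p'}X_j^{\nu_j}+(\text{terms of higher degree in the hubs})\pmod{\mathfrak n},
\end{equation}
where
\[
c_{s,\nu}=\prod_{j\le p'}\tau_{j,s_j+|\nu_j|}\prod_{j\le a}2^{s_j}b_{s_j}\binom{m_j}{s_j}^{-1},\qquad|c_{s,\nu}|\ge C^{-M}.
\]

We claim that the products displayed in~\eqref{eq:lead} are linearly independent modulo $\mathfrak n$. It suffices to find a smooth point of the complex zero set of $\mathfrak n$ at which the functions $X_{jl}$ ($j\le p'$, $l<d$) and $\ip{X_j,X_{\iota(j)}}$ ($j\le a$) have independent differentials. Here $\ip{\cdot,\cdot}$ is extended bilinearly.

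Choose every row among the null vectors $\mathbf e_l\pm\mathrm i\,\mathbf e_d$, $l<d$. These vectors span $\mathbb C^d$, so we can make each hub and its at most $d-1$ attached patches linearly independent. Since $X_{jd}\ne0$, the $X_{jl}$ with $l<d$ are local coordinates on the $j$-th cone. The tangent space at a hub $z$ is $\{\dot z:\ip{z,\dot z}=0\}$, and on it the forms $\dot z\mapsto\ip{X_j,\dot z}$ of the attached patches are independent. This proves the claim.

The reduced form of a homogeneous polynomial of degree $m$ is its normal form modulo $\mathfrak n$, plus terms of degree less than $m$. Label each reduced monomial by its total degree and its degree in the hubs. Label $\psi_{s,\nu}$ by $(\sum m_j,\sum s_j)$. Order the labels by decreasing first entry, then by increasing second entry.

By~\eqref{eq:lead}, the coefficient matrix is then block triangular. Each diagonal block is an integer matrix with independent rows, whose rows have been multiplied by the $c_{s,\nu}$. Choosing a nonsingular maximal submatrix in each block gives a minor of modulus at least $\prod|c_{s,\nu}|\ge C^{-MJ}$. This proves (P2).

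\medbreak\noindent
\textbf{Step 3: a well-conditioned subspace.} The singular values of the matrix in (P2) are at most $C^M$. By the Cauchy--Binet formula, their product is at least $C^{-MJ}$. Hence the largest $J'=\lceil J/2\rceil$ of them are at least $C^{-3M}$. Together with Lemma~\ref{lem:coef}, this gives a subspace $\mathcal U$ of dimension $J'$ in which every $f$ can be written as
\begin{equation}\label{eq:cond}
f=\sum_jt_j\psi_j,\qquad\sum_j|t_j|\le C^M\|f\|.
\end{equation}

\noindent\textbf{Step 4: from Taylor coefficients to networks.} For $\epsilon\in(0,1)$, define a seminorm on $C(\I)$ by
\[
q(f)=\inf\Big\{\Big\|f-\sum_it_i\Net_{\theta_i}\Big\|_\infty+\epsilon\sum_i|t_i|\Big\},
\]
where the infimum is over finite sums with $\theta_i\in\Theta$.

By (a), the map $\theta\mapsto\Net_\theta$ extends to a bounded holomorphic map, with values in $C(\I;\mathbb C)$, on a complex domain containing $0$ and $\Theta$. Let $\Lambda$ be a linear functional with $|\Lambda|\le q$, extended complex-linearly. The function $\theta\mapsto\Lambda(\Net_\theta)$ is holomorphic and bounded by $C$, and it is bounded by $\epsilon$ on $\Theta$. Theorem~\ref{thm:two} and Cauchy's estimates give $|\Lambda(u_\beta)|\le C^{|\beta|+1}\epsilon^\gamma$, with $C,\gamma>0$ independent of $\Lambda$ and $\epsilon$. By the Hahn--Banach theorem, $q(u_\beta)$ obeys the same bound.

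It now follows from (P1) and~\eqref{eq:cond} that $q(f)\le C^M\epsilon^\gamma\|f\|$ on $\mathcal U$. Take $\epsilon=C_1^{-M}$, with $C_1$ so large that $C^M\epsilon^\gamma<1/(2J')$. Let $(e_j)$ be an orthonormal basis of $\mathcal U$. For each $j$ there is a finite combination $v_j$ of the $\Net_\theta$, $\theta\in\Theta$, with $\|e_j-v_j\|_\infty\le1/(2J')$ and with coefficients of $\ell_1$ norm at most $1/(2J'\epsilon)$.

Any $g=\sum_jt_jv_j$ satisfies $\|g\|\ge|t|_2/2$. It is therefore a combination of networks with coefficients of $\ell_1$ norm at most $|t|_2/(2\epsilon)\le\|g\|/\epsilon$. The space $\mathcal V_M=\operatorname{span}(v_j)$ has the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:env}}

\textbf{Upper bound.} Let $\Pi_t$ be the kernel of the orthogonal projection onto $L_1+L_2+L_4+\dots+L_{2^t}$. This space has dimension at most $C2^{t\kappa_D}$. Set
\[
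K^\star=\sum_{t\ge0}\varrho^{2^{t-1}}\Pi_t .
\]
The projection kernel of $\Pol_M$ has constant diagonal, by rotation invariance. Hence $|\Pi_t|\le\dim\Pol_{2^t}$, and the series converges uniformly. If $m>C2^{t\kappa_D}$, then $\mu_m(K^\star)\le\sum_{u>t}\varrho^{2^{u-1}}\le C\varrho^{2^t}$. This is the stated decay.

Let $f\in\F_p(R)$. Let $f_t\in L_{2^t}$ be its approximants from Proposition~\ref{prop:approx}, and put $f_{-1}=0$. Then $f=\sum_t(f_t-f_{t-1})$. The formula for the norm associated with a sum of kernels gives
\[
\|f\|_{H^\star}^2\le\sum_t\varrho^{-2^{t-1}}\|f_t-f_{t-1}\|^2\le C\sum_t\varrho^{2^{t-1}}\le C .
\]

\noindent\textbf{Lower bound.} Let $H$ be an envelope with kernel $K$. Closed balls of an RKHS are closed under pointwise limits. The sets $\{\theta:\|\theta\|_\infty\le1,\ \|\Net_\theta\|_H\le t\}$, $t\in\mathbb N$, are therefore closed, and they cover the cube. By Baire's theorem, one of them contains a nonempty open set $\Theta$.

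Proposition~\ref{prop:ball} then gives $\|g\|_H\le tC^M\|g\|$ on $\mathcal V_M$. The $\mu_m(K)$ are the squared singular values of the embedding $H\to L_2(\I)$. By the min-max principle, $\mu_m(K)\ge t^{-2}C^{-2M}$ for all $m\le\dim\mathcal V_M$. Take $M\asymp m^{1/\kappa_D}$. \qed

\section{Regularized Least-Squares for CNNs with Few Filters}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:rate}}

\textbf{Upper rate.} The convex hull of $\F_p(R)$ is bounded in $H^\star$. By the min-max principle, the integral operator $T$ of $K^\star$ on $L_2(\rho_\I)$ has eigenvalues at most $\omega\mu_m(K^\star)$. For $\lambda=1/\ell$ this gives
\[
\operatorname{Tr}\big[T(T+\lambda)^{-1}\big]\le\sum_m\min\{1,\omega\ell\mu_m(K^\star)\}\le C\log(\ell)^{\kappa_D}.
\]
Apply Theorem~\ref{thm:MR}, and use $\|\cdot\|^2\le h^{-1}\|\cdot\|^2_{L_2(\rho_\I)}$.

\medbreak\noindent
\textbf{Lower rate.} Apply Proposition~\ref{prop:ball} to the open unit cube, with $M=\lfloor c\log\ell\rfloor$. Let $e_1,\dots,e_J$ be an orthonormal basis of $\mathcal V_M$. For small $c$ we have $\sqrt{J/\ell}\le C^{-M}$. Since $\F_p(R)$ is symmetric, its convex hull contains all the functions $\ell^{-1/2}\sum_j\pm e_j$.

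Changing one sign changes the law of the sample by at most $2\omega$ in Kullback--Leibler divergence. By Theorem~\ref{thm:As}, every estimator has maximal risk at least $cJ/\ell\asymp\log(\ell)^{\kappa_D}/\ell$ on the convex hull. The risk of a linear estimator is convex in $f$, so it has the same supremum on $\F_p(R)$ as on the convex hull. \qed

\subsection{Proof of Theorem~\ref{thm:relu}}

Write $\kappa=\kappa_\infty$ and $M=\lceil\ell^{1/(3+\kappa)}\rceil$.

\medbreak\noindent
\textbf{Upper rate.} Write $f=F(XW)$, where $W$ now has $\min(p,d)$ orthonormal columns. Uniformly over the class, $F$ is $C$-Lipschitz and $|F(0)|\le C$. Moreover, $F$ is affine on each cell of an arrangement of at most $C$ hyperplanes, with at most one hyperplane per unit and activation pattern. Let $\delta(u)$ be the distance from $u$ to these hyperplanes.

Let $\phi$ be a real even Schwartz function with integral one and compactly supported Fourier transform. Put $F_M(u)=\int F(u-v/M)\phi(v)\,dv$. This operation preserves affine functions, so
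\[
|F(u)-F_M(u)|\le\frac CM\int_{|v|\ge M\delta(u)}|v|\,|\phi(v)|\,dv\le\frac{C}{M(1+M\delta(u))}.
\]
The signed distance from $XW$ to a hyperplane has the form $\ip{B,X}-b$ with $\ip{B,B}=1$. Some row of $B$ has norm at least $n^{-1/2}$. The rows of a uniform $X$ are independent and $d\ge3$, so this signed distance has a density bounded by $C$. Integrating the square of the last display gives $\|f-F_M(\cdot\,W)\|^2\le CM^{-3}$.

By the Paley--Wiener theorem, $F_M$ is entire and $|F_M(z)|\le C(1+|z|)e^{CM|z|}$. By Cauchy's estimates, for a large integer $C'$, its Taylor polynomial of degree $C'M$ is within $Ce^{-M}$ of $F_M$ on the ball of radius $\sqrt n$. Thus $f$ is within $CM^{-3/2}$ of $\Pol^p_{C'M}$ in $L_2(\I)$.

Let $\Pi$ be the kernel of the $L_2(\rho_\I)$-orthogonal projection onto this space. The linear estimator $\ell^{-1}\sum_iy_i\Pi(x_i,\cdot)$ has squared bias at most $CM^{-3}$. Its variance is at most $C\dim\Pol^p_{C'M}/\ell\le CM^\kappa/\ell$, by Theorem~\ref{thm:count}. Both terms are $O(\ell^{-3/(3+\kappa)})$.

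\medbreak\noindent
\textbf{Lower rate.} Let $\hat f=\sum_iy_i\varphi_i$ have maximal risk $r<\infty$. Put
\[
Sf=\sum_if(x_i)\varphi_i,\qquad q(f)^2=\E\|f-Sf\|^2,\qquad v=\E\sum_i\|\varphi_i\|^2 .
\]
Then $q(f)^2+v\le r$ on the class. Since $v<\infty$, the map $f\mapsto f-Sf$ is bounded from $C(\I;\mathbb C)$ to a Hilbert space, in which its norm is $q(f)$.

By Lemma~\ref{lem:rank}, we can choose $\kappa$ entries $\vartheta$ of $(A,V)$, and $\kappa$ of the local coordinates of $\I$ at $X^0$, for which the mixed Hessian of $\Phi$ is invertible. Let $\vartheta$ be uniform in a small ball about its base value, with the other entries fixed.

For a small $\eta>0$, put $\Phi_\vartheta=\eta^2\Phi$, so that $|\Phi_\vartheta|\le1/4$. First-layer filters $\eta\binom{I_p}{V}$ with bias $1$ stay in the linear range of the ReLU. Give the second layer the weights $\eta A$ and the bias $b-\eta\sum A_{ij}$. This shows that the class contains $(\Phi_\vartheta+b)_+$ for all $|b|\le1/2$.

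Consider the hat function $\Delta(t)=(t+1/M)_+-2t_++(t-1/M)_+$, with $M\ge4$. We have $q(\Delta(\Phi_\vartheta+b))\le4\sqrt r$ for $|b|\le1/2$: after decreasing $\eta$, the shifted biases, of modulus at most $3/4$, are still admissible. For $|b|>1/2$ the function $\Delta(\Phi_\vartheta+b)$ vanishes.

The Fourier transform of $\Delta(\Phi_\vartheta+b)$ in $b$ is $2\zeta^{-2}(1-\cos(\zeta/M))\,e^{\mathrm i\zeta\Phi_\vartheta}$. Plancherel's identity therefore gives
\[
M^{-4}\int_M^{2M}q(e^{\mathrm i\zeta\Phi_\vartheta})^2\,d\zeta\le Cr .
\]
Averaging over $\vartheta$, we find $\zeta\in[M,2M]$ for which $e_\vartheta=e^{\mathrm i\zeta\Phi_\vartheta}$ satisfies $\E_\vartheta\,q(e_\vartheta)^2\le CM^3r$.

Let $\chi$ be a smooth probability density on $\I$ supported near $X^0$. Apply Theorem~\ref{thm:Ho} in the $\kappa$ chosen coordinates, and Minkowski's inequality in the others. This gives
\[
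\E_\vartheta|\ip{\varphi,\chi e_\vartheta}_{L_2}|^2\le CM^{-\kappa}\|\varphi\|^2\qquad\text{for all }\varphi\in L_2(\I).
\]
Since $|e_\vartheta|=1$, we have
\[
1=\ip{e_\vartheta-Se_\vartheta,\chi e_\vartheta}_{L_2}+\sum_ie_\vartheta(x_i)\ip{\varphi_i,\chi e_\vartheta}_{L_2}.
\]
Take expectations over $\vartheta$ and the inputs, and apply the Cauchy--Schwarz inequality. We obtain
\[
1\le C(M^3r)^{1/2}+C(\ell M^{-\kappa}v)^{1/2}\le C(M^3r)^{1/2}.
\]
Hence $r\ge cM^{-3}$. \qed

\section{Useful Theorems}\label{app:D}

\begin{thm}[Bernstein--Walsh--Siciak~\cite{Si}]\label{thm:BW}
Let $\Omega$ be a complex neighborhood of a compact real cube. There are $C$ and $\varrho<1$ such that every holomorphic $F$ with $|F|\le1$ on $\Omega$ is within $C\varrho^M$, on the cube, of a polynomial of degree at most $M$.
\end{thm}

\begin{thm}[Two-constants theorem~{\cite[Section 4.5]{Kl}}]\label{thm:two}
Let $\Omega\subset\mathbb C^s$ be a bounded domain, $\Theta\subset\Omega$ a nonempty open subset of $\R^s$, and $\Omega'\subset\Omega$ compact. There is $\gamma>0$ such that every holomorphic $u$ with $|u|\le1$ on $\Omega$ satisfies $\sup_{\Omega'}|u|\le(\sup_\Theta|u|)^\gamma$.
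\end{thm}

\begin{thm}[{\cite[Theorem 1]{MR}}, in the Hilbert space form noted there]\label{thm:MR}
Suppose that $f\in H$, that the kernel of $H$ is bounded by $B$, and that the noise has variance one. Let $T$ be the integral operator on $L_2(\rho_\I)$. Then RLS satisfies
\[
\E\|\hat f-f\|^2_{L_2(\rho_\I)}\le\Big(1+\frac B{\lambda\ell}\Big)^2\lambda\|f\|_H^2+\Big(1+\frac B{\lambda\ell}\Big)\frac{\operatorname{Tr}[T(T+\lambda)^{-1}]}{\ell}.
\]
\end{thm}

\begin{thm}[Assouad; see {\cite[Section 2.7.2]{Ts}}]\label{thm:As}
Let $e_1,\dots,e_J$ be orthonormal, and consider the parameters $\delta\sum_j\pm e_j$. Suppose that parameters differing in one sign have laws at Kullback--Leibler divergence at most $B$. Then the minimax squared risk is at least $c(B)J\delta^2$, with $c(B)>0$.
\end{thm}

\begin{thm}[H\"ormander~\cite{Ho}]\label{thm:Ho}
Let $a\in C_c^\infty(\R^\kappa\times\R^\kappa)$. Let $\Phi$ be real and smooth, with $\det\partial_x\partial_\vartheta\Phi\ne0$ on the support of $a$. For $\zeta\ge1$, the operator with kernel $a(x,\vartheta)e^{\pm\mathrm i\zeta\Phi(x,\vartheta)}$ has norm at most $C\zeta^{-\kappa/2}$ on $L_2(\R^\kappa)$. The constant is locally uniform in additional smooth parameters.
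\end{thm}

\section{Technical lemmas}\label{app:E}

In the first two lemmas, $p\le\min(n,d-1)$ and $\kappa=\kappa_\infty$. Split $X=(U\ Y)$ with $U\in\R^{n\times p}$, and set
\[
\Phi(X;A,V)=\Big\langle A,X\binom{I_p}{V}\Big\rangle=\ip{A,U+YV}.
\]

\begin{lemma}\label{lem:rank}
There are an integer matrix $A^0$ and a point $X^0=(0\ Y^0)\in\I$ such that the map $X\mapsto\nabla_{A,V}\Phi(X;A^0,0)=(U,Y^\top A^0)$, defined on $\I$, has rank $\kappa$ at $X^0$.
\end{lemma}

\begin{proof}
Consider vectors $q_i\in\R^{n-p}$ and $y_i\in\R^{d-p}$, $i\le n$, subject to three conditions:
\begin{itemize}
\item the matrix $Q$ with rows $q_i$ has rank $n-p$;
\item no $y_i$ vanishes;
\item the tensors $q_i\otimes y_i$ span a space of dimension $\min\{n,(n-p)(d-p)\}$.
\end{itemize}
Each condition defines a nonempty Zariski-open set. For the last one, this holds because rank-one tensors span the tensor product. Choose a rational point satisfying all three, and normalize the $y_i$ to form the rows of $Y^0$. Choose an integer $A^0$ such that $\ker(A^0)^\top$ is the column space of $Q$.

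The tangent space of $\I$ at $X^0$ consists of the pairs $(\dot U,\dot Y)$ with $\dot Y_i\perp y_i$ for all $i$. Such a pair lies in the kernel of the differential exactly when $\dot U=0$ and $\dot Y=QZ$, where $q_i^\top Zy_i=0$ for all $i$. The kernel thus has dimension $((n-p)(d-p)-n)_+$. Subtracting this from $n(d-1)$ gives $\kappa$.
\end{proof}

\begin{lemma}\label{lem:indep}
There are $\kappa-1$ entries $t_1,\dots,t_{\kappa-1}$ of $(A-A^0,V)$ with the following property. Set the other entries to zero and write $\Phi^m=\sum_\alpha\psi_{m,\alpha}(X)\,t^\alpha$. Then the polynomials $\psi_{m,\alpha}\in\Pol^p_m$, for $m\ge0$ and $|\alpha|\le m$, have integer coefficients and are linearly independent on $\I$.
\end{lemma}

\begin{proof}
The function $z_0=\ip{A^0,U}$ vanishes at $X^0$ and has nonzero differential there. It is also a combination of the components of the map in Lemma~\ref{lem:rank}. We can therefore choose components $z_j=\partial_{t_j}\Phi|_{t=0}$ such that $z_0,\dots,z_{\kappa-1}$ are part of a system of local coordinates on $\I$ at $X^0$.

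Integrality is clear, and membership in $\Pol^p_m$ follows from~\eqref{eq:P}. Since $\Phi=z_0+\sum_jt_jz_j+O(|t|^2)$, we have
\[
\psi_{m,\alpha}=\frac{m!}{(m-|\alpha|)!\,\alpha!}\,z_0^{m-|\alpha|}\prod_{j\ge1}z_j^{\alpha_j}+O\big(z_0^{m-|\alpha|+1}\big).
\]
Suppose that a nontrivial linear relation holds, and let $k$ be the least value of $m-|\alpha|$ that occurs in it. Divide by $z_0^k$ and let $z_0\to0$. For fixed $k$, the index $\alpha$ determines $m$. We thus obtain a nontrivial polynomial relation among the coordinates $z_1,\dots,z_{\kappa-1}$ on an open set, which is impossible.
\end{proof}

\begin{lemma}\label{lem:coef}
The coefficients of a reduced polynomial $f$ of degree at most $M$, $M\ge1$, have $\ell_1$ norm at most $C^M\|f\|$.
\end{lemma}

\begin{proof}
Write $f=\sum_{S\subset\{1,\dots,n\}}f_S(X')\prod_{i\in S}X_{id}$, where $X'=(X_{il})_{l<d}$. The summands are orthogonal, by reflection symmetry. On the cube $\|X'\|_\infty\le1/(2\sqrt d)$, the density of $X'$ is bounded below and $|X_{id}|\ge1/2$. So the $L_2$ norm of $f_S$ on this cube is at most $C\|f\|$. Now expand $f_S$ in products of normalized Legendre polynomials, whose monomial coefficients are bounded by $C^M$.
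\end{proof}

\begin{lemma}\label{lem:rich}
A function that is meromorphic on $\mathbb C$, analytic at $0$ and not entire is rich. Every iterate of $\tanh$ is rich.
\end{lemma}

\begin{proof}
Let $z_0$ be a pole of $\phi$ of least modulus. Choose a polynomial $Q$ such that the only singularity of $Q\phi$ in $\{|z|\le|z_0|\}$ is a simple pole at $z_0$. The $m$-th coefficient of $Q\phi$ is then asymptotic to a nonzero multiple of $z_0^{-m}$. It is also a fixed combination of $\deg Q+1$ consecutive coefficients of $\phi$. Hence $\mathcal S(\phi)$ has bounded gaps when $c$ is small.

The coefficients of an iterate of $\tanh$ have the same moduli as those of the corresponding iterate of $\tan$. Since $\tan t=t+\cdots$ has nonnegative coefficients, the latter dominate the coefficients of $\tan$, which is rich.
\end{proof}

\end{document}
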